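# Learning Power Spectrum Maps with Identical Sensors: How Many Contours Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power spectral density (PSD) maps can be learned from coarsely quantized power measurements when each sensor draws its own random filters or dither. This paper asks what can be learned when all sensors are identical, so that even an infinitely dense network sees only a few contour lines. For the Gaussian kernel in the plane, the answer is an exact count. Let a map with $M$ components be a finite sum of Gaussians of width $\sigma_0$ in general position, let the kernel have width $\sigma$, and set $r=\lceil 2\sigma_0^2/\sigma^2\rceil$. For almost every filter bank, the map is determined within the whole kernel space if and only if the filter outputs cross at least $rM$ thresholds, counting at most $r$ per filter. The usual support vector estimator is then consistent. With matched widths, $2M$ one-bit contours suffice and $2M-1$ do not. The key step shows that the complex level curves of such Gaussian sums are irreducible. It is also shown that Baire-typical maps need only $M$ contours, and that convergence with identical sensors is subpolynomial.

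## I. Introduction

A PSD map records the power received at each location and frequency. Romero, Kim, Giannakis, and López-Valcarce [1] showed how to learn such maps from inexpensive sensors. Each sensor reports a few bits about the power at the output of its filters, and a fusion center fits a vector-valued kernel expansion under an $\epsilon$-insensitive loss. In their experiments, the estimates appear consistent as sensors are added, although the quantizer is fixed. As in frugal sensing [2], the filters are drawn independently for each sensor.

Available guarantees for quantized field estimation also rely on randomization. The recoverability bounds for radio maps in [3] use Gaussian dither, and the rates in [4] use random thresholds. The deterministic analysis in [5] concerns unquantized data. If all sensors share the same filters and quantizer, their reports reveal only the contours along which a filter output crosses a threshold. One would expect an error floor of the order of the quantization step.

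Recovery from contours has a long history in image processing. Curtis, Shitz, and Oppenheim [6] and Sanz and Huang [7] proved uniqueness for bandlimited images under irreducibility hypotheses on their entire extensions. Zakhor and Oppenheim [8] treated multiple thresholds for periodic bandlimited images, which have finitely many parameters. Allen and Kon [9] used the zeros of wavelet transforms at infinitely many scales. None of these results covers a reproducing kernel Hilbert space (RKHS) such as the Gaussian one in [1], whose members can approximate any continuous map on the sensed region.

The main contribution of this paper is a necessary and sufficient condition for the error floor to vanish in that space. It gives the exact tradeoff among filters, thresholds, and kernel width. The idea of continuing a real contour into $\mathbb C^2$ is borrowed from [6], [7]. Here, irreducibility is proved rather than assumed, and the competing map may be any member of the RKHS. The irreducibility result complements that of Rubel, Squires, and Taylor [10] for separated sums in three or more variables. The form of the uniqueness statement, with a structured signal and an arbitrary competitor, resembles Wellershoff's theorem on Gabor phase retrieval [11].

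Two further results concern maps that are not finite sums and networks that are not infinitely dense. First, a typical member of the RKHS is determined by one contour per component. Second, with $N$ identical sensors, no estimator has a worst-case error below $\exp(-(\log N)^{1/2+o(1)})$, whereas the estimator of [1] attains $\exp(-(\log N)^{1/4-o(1)})$ for Gaussian sums that cross enough thresholds.

Sec. II sets up the problem, Sec. III counts contours, Sec. IV bounds the error, and Sec. V lists what remains open. The longer proofs are in the appendices.

**Notation.** Boldface is used for vectors with $M$ entries and for matrices. Points of $\mathbb C^2$ are written $z=x+\mathrm iy$ with $x,y\in\mathbb R^2$, and $q(z):=z_1^2+z_2^2$. An *exponential sum* is a finite real linear combination of functions $e^{b^Tz}$ with frequencies $b\in\mathbb R^2$. Positive constants $c$ and $C$ may change from line to line. Standard facts on analytic sets, entire functions, and harmonic measure can be found in [12]–[14].

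## II. System Model and Problem Statement

Let $\mathcal R\subset\mathbb R^2$ be compact and convex with nonempty interior. As in [1], the PSD at $x$ is a combination of $M$ known spectra with unknown coefficients $\mathbf l(x)\in\mathbb R^M$. Every sensor uses the same $P$ filters, described by nonzero vectors $\boldsymbol\phi_1,\dots,\boldsymbol\phi_P\in\mathbb R^M$. The output power of filter $p$ is
$$\pi_p(x):=\boldsymbol\phi_p^T\mathbf l(x).$$
Every sensor also uses the same quantizer $Q$, with thresholds $0<\tau_1<\dots<\tau_{R-1}$. The locations $x^{(1)},\dots,x^{(N)}$ are independent and uniform on $\mathcal R$. Sensor $n$ reports the quantization interval $I_{n,p}$ containing $\pi_p(x^{(n)})$. There are no measurement errors, as in the consistency experiment of [1], so noise cannot act as dither.

Let $\mathcal H_1$ be the RKHS of $\exp(-\|x-x'\|^2/\sigma^2)$ on $\mathbb R^2$, let $\mathcal H:=\mathcal H_1^M$, and assume $\mathbf l\in\mathcal H$. The $\epsilon$-insensitive loss of [1] is the distance to the reported interval, so its estimator reads
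$$\hat{\mathbf l}:=\arg\min_{\mathbf l'\in\mathcal H}\ \frac1{NP}\sum_{n,p}\operatorname{dist}\big(\boldsymbol\phi_p^T\mathbf l'(x^{(n)}),I_{n,p}\big)+\lambda_N\|\mathbf l'\|_{\mathcal H}^2,\qquad\lambda_N>0.\tag{1}$$

With $\kappa:=2/\sigma^2$, the following properties of $\mathcal H_1$ are standard; see, e.g., [15].

- **(F1)** The functions $(\kappa^{|\alpha|}/\alpha!)^{1/2}x^\alpha e^{-\kappa\|x\|^2/2}$, over all multi-indices $\alpha$, form an orthonormal basis.
- **(F2)** Each $g\in\mathcal H_1$ tends to zero at infinity in $\mathbb R^2$ and extends to an entire function with $|g(z)|\le\|g\|_{\mathcal H_1}e^{\kappa\|y\|^2}$.
- **(F3)** $\|g\|^2_{\mathcal H_1}$ is proportional to $\int|\mathcal Fg(\omega)|^2e^{\|\omega\|^2/(2\kappa)}d\omega$, where $\mathcal F$ is the Fourier transform. Hence $e^{-a\|x\|^2+b^Tx}\in\mathcal H_1$ exactly when $0<a<\kappa$.

**Definition 1.** The map $\mathbf l$ is *identifiable* if no other $\mathbf l'\in\mathcal H$ satisfies $Q(\boldsymbol\phi_p^T\mathbf l')=Q(\pi_p)$ almost everywhere on $\mathcal R$ for all $p$.

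Filter $p$ *crosses* the threshold $\tau$ if $\min_{\mathcal R}\pi_p<\tau<\max_{\mathcal R}\pi_p$. The set $\{x\in\mathcal R:\pi_p(x)=\tau\}$ is then a *contour*. Let $k_p$ be the number of thresholds crossed by filter $p$. The problem is to decide from $k_1,\dots,k_P$ whether $\mathbf l$ is identifiable.

## III. Identifying PSD Maps

### A. Identifiability and consistency

The true map incurs no loss in (1). Thus $\|\hat{\mathbf l}\|_{\mathcal H}\le\|\mathbf l\|_{\mathcal H}$, and the average loss of $\hat{\mathbf l}$ is at most $\lambda_N\|\mathbf l\|^2_{\mathcal H}$. By (F2), balls of $\mathcal H$ are relatively compact in the uniform norm on $\mathcal R$, so the strong law of large numbers holds uniformly over them.

If $\lambda_N\to0$, then almost surely every weak limit point $\mathbf l'$ of the estimates has zero expected loss. By (F2), the analytic function $\boldsymbol\phi_p^T\mathbf l'$ equals a threshold only on a null set. Hence $\mathbf l'$ and $\mathbf l$ have the same quantized outputs almost everywhere. If this forces $\mathbf l'=\mathbf l$, the norm bound upgrades weak convergence to strong convergence. This proves the following.

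**Proposition 1.** *If $\mathbf l$ is identifiable and $\lambda_N\to0$, then $\|\hat{\mathbf l}-\mathbf l\|_{\mathcal H}\to0$ almost surely. If $\mathbf l$ is not identifiable, another map in $\mathcal H$ almost surely produces the same reports, and no estimator is consistent at both.*

Two observations relate identifiability to contours.

**(O1)** If some nonzero $\mathbf g\in\mathcal H$ satisfies $|\boldsymbol\phi_p^T\mathbf g|\le C|\pi_p-\tau|$ on $\mathcal R$ for all $p$ and all thresholds $\tau$, then $\mathbf l$ is not identifiable. Indeed, adding a small multiple of $\mathbf g$ changes no sign of $\pi_p-\tau$.

**(O2)** If $\mathbf l+\mathbf g$ has the same quantized outputs as $\mathbf l$ almost everywhere, then $\boldsymbol\phi_p^T\mathbf g$ vanishes at uncountably many points of each contour of filter $p$. Indeed, uncountably many disjoint segments in the interior of $\mathcal R$ join $\{\pi_p<\tau\}$ to $\{\pi_p>\tau\}$. Each contains a sign change of $\pi_p-\tau$, where continuity forces $\boldsymbol\phi_p^T(\mathbf l+\mathbf g)=\tau$.

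### B. Kernel expansions

Consider maps of the form
$$\mathbf l(x)=\sum_{j=1}^J\mathbf c_j\exp\big(-\|x-\chi_j\|^2/\sigma_0^2\big),\tag{2}$$
where $J\ge2$, all $\mathbf c_j$ are nonzero, and the centers $\chi_j$ are distinct with no three on a line. It is assumed that $2\sigma_0^2>\sigma^2$, which by (F3) means that $\mathbf l\in\mathcal H$. For $\sigma_0=\sigma$, these maps are dense in $\mathcal H$ and have the form given by the representer theorem in [1]. The fusion center does not know that (2) holds.

The next result shows that any arc of a contour determines the whole complex level curve.

**Proposition 2.** *Let $f$ be a scalar function of the form (2), and let $\tau\ne0$. Set $Z:=\{z\in\mathbb C^2:f(z)=\tau\}$ and $Z^*:=\{z\in Z:\nabla f(z)\ne0\}$. Then $Z^*$ is connected and $Z\setminus Z^*$ is discrete. Consequently, an entire function that vanishes at uncountably many points of $Z$ is an entire multiple of $f-\tau$.*

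**Proof:** See Appendix A. ∎

For $M=P=1$, an undetectable perturbation must therefore be divisible by $k_1$ factors $\pi_1-\tau$. Each factor grows like $e^{\|y\|^2/\sigma_0^2}$ in imaginary directions, while (F2) allows a total growth of only $e^{2\|y\|^2/\sigma^2}$. This suggests the following count.

**Theorem 1.** *Let $\mathbf l$ be as in (2), and let $r:=\lceil2\sigma_0^2/\sigma^2\rceil$. For Lebesgue-almost every filter bank $(\boldsymbol\phi_1,\dots,\boldsymbol\phi_P)$, the map $\mathbf l$ is identifiable if and only if*
$$\sum_{p=1}^P\min(k_p,r)\ge rM.\tag{3}$$

**Proof:** See Appendix B. ∎

Condition (3) depends neither on $J$ nor on the length of the contours. For matched widths, $r=2$. A one-bit sensor then needs exactly $2M$ filters that cross its threshold. A sensor with only $M$ filters needs each of them to cross two thresholds. Since $r$ grows with $\sigma_0$, smoother maps require more contours for a given kernel.

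**Remark 1 (Hypotheses on the centers).** If $J=1$, the contours are circles, and (O1) applies to a polynomial times a Gaussian. Collinear centers can also break the count. Take $M=P=1$, $\sigma=\sigma_0=1$, and $\pi_1=f^2$ with $f=a(1+e^{x_1})e^{-\|x\|^2/2}$ and $a>0$. This map has three collinear centers. For a quantizer with three thresholds, $g=e^{-\|x\|^2/4}\prod_{i=1}^3(f-\sqrt{\tau_i})$ lies in $\mathcal H$ and satisfies (O1).

**Remark 2 (When the floor persists).** The analogue of Theorem 1 fails for thin-plate splines, since one can add a smooth bump supported away from the level sets. It fails on a line, where contours are finite sets. Also, no bandlimited $\mathbf l\in\mathcal H$ is identifiable: by (F3), (O1) applies to $\prod_{p,i}(\pi_p-\tau_i)$ times any nonzero bandlimited member of $\mathcal H$.

### C. Typical maps

Identifiability is not confined to finite sums. Most members of $\mathcal H$, in the sense of Baire category, nearly exhaust the growth allowed by (F2). For them, one contour per component is enough.

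**Theorem 2.** *Fix any filter bank and quantizer. For all $\mathbf l$ in a dense $G_\delta$ subset of $\mathcal H$, the map $\mathbf l$ is identifiable if and only if $\{\boldsymbol\phi_p:k_p\ge1\}$ spans $\mathbb R^M$.*

**Proof:** See Appendix C. ∎

## IV. Convergence Rate

With finitely many sensors, the contours are known only approximately. The next result bounds the resulting error from both sides. It assumes that $\nabla\pi_p\ne0$ wherever $\pi_p$ equals a threshold in $\mathcal R$. By Sard's theorem, this holds for almost every filter bank. Constants may depend on everything except $N$.

**Theorem 3.** *(a) Let $\mathbf l\in\mathcal H$. For every large $N$, there is $\mathbf g_N$ with $\|\mathbf g_N\|_{\mathcal H}\le1$ and*
$$\max_{\mathcal R}\|\mathbf g_N\|\ge\exp\big(-C\sqrt{\log N}\,\log\log N\big)$$
*such that $\mathbf l$ and $\mathbf l+\mathbf g_N$ produce the same reports with probability at least $1-C/N$.*

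*(b) Let $\mathbf l$ be as in (2), with all $\boldsymbol\phi_p^T\mathbf c_j\neq0$. Suppose that the filters with $k_p>2\sigma_0^2/\sigma^2$ span $\mathbb R^M$, and that $\lambda_N\le N^{-2}$. Then, for each $0<\gamma<1/4$, almost surely for all large $N$,*
$$\max_{\mathcal R}\|\hat{\mathbf l}-\mathbf l\|\le\exp\big(-(\log N)^\gamma\big).$$

**Proof:** See Appendix D. ∎

For matched widths, part (b) applies to $M$ independent filters that use all four levels of a two-bit quantizer. The error then decays faster than every power of $1/\log N$. By part (a), no estimator achieves a power of $1/N$ uniformly over a ball of $\mathcal H$. Random thresholds do yield polynomial rates [4], so randomization remains valuable for speed.

## V. Conclusions

Identical undithered sensors can learn a planar PSD map consistently with the Gaussian kernel, and (3) gives the exact number of contours required for kernel expansions. The results assume error-free measurements and a true map in the RKHS. Three problems remain open: closing the gap between the exponents $1/4$ and $1/2$, obtaining a rate under (3) alone, and handling measurement errors.

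## Appendix A: Proof of Proposition 2

**Lemma 1.** *The real part $x$ is unbounded on every nonempty closed analytic curve in $\mathbb C^2$.*

**Proof:** Suppose that $x$ is bounded on an irreducible component. For each $a\in\mathbb R^2$, the function $\operatorname{Re}q(z-\mathrm ia)=\|x\|^2-\|y-a\|^2$ attains its maximum there. By the maximum principle, $q(z-\mathrm ia)$ is constant on the component. Varying $a$ shows that $z$ is constant, a contradiction. ∎

Rescale so that $\sigma_0=1$, and write $f=\sum_ja_je^{-q(z-\chi_j)}$. As in the theory of amoebas [16], the plane is divided according to the dominant terms.

To each edge of the convex hull of the centers, attach orthonormal coordinates in which the edge joins $(0,\pm\beta)$ and the outward normal is the $x_1$-axis. A segment counts as two edges. All other centers have negative first coordinate. The *half-strip* of the edge is $\{x_1>0,\ |x_2|\le w\}$, for a large constant $w$. Outside a large disc, the half-strips are disjoint, and consecutive ones enclose a *sector* belonging to their common vertex.

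**Step 1: Half-strips.** When $x$ lies in a half-strip,
$$f(z)=e^{-z_1^2-z_2^2}\big(B(z_2)+O(e^{-cx_1})\big),\qquad B(z_2):=b_+e^{2\beta z_2}+b_-e^{-2\beta z_2},\tag{4}$$
with $b_\pm\ne0$. The zeros of $B$ are simple and equally spaced on a vertical line, which lies inside the strip for large $w$. Let $\Omega$ be the strip $|x_2|\le w$ with small open discs of equal radius removed around these zeros. On $\Omega$, $|B|$ is bounded above and below.

For $z_2\in\Omega$ and $x_1\ge s$, with $s$ large, one thus has $f=B(z_2)e^{-z_1^2-z_2^2+\psi(z)}$, where $\psi$ and $\partial_1\psi$ are $O(e^{-cx_1})$. Such a point lies in $Z$ exactly when $(z_2,z_1^2-\psi(z))$ lies in
$$\Sigma:=\{(z_2,W):z_2\in\Omega,\ e^W=B(z_2)e^{-z_2^2}/\tau\}.$$
This is a covering space of $\Omega$ on which $\operatorname{Re}W=y_2^2+O(1)$.

Let $\Sigma_A$ be the part of $\Sigma$ where $|W|\ge A$. Since $\operatorname{Re}W$ is bounded below, for large $A$ and $(z_2,W)\in\Sigma_A$ the map
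$$z_1\mapsto\sqrt{W+\psi(z_1,z_2)}\tag{5}$$
is a contraction of the half-plane $x_1\ge s$. Its fixed point defines a continuous map $\Sigma_A\to Z$, and $\partial_1f\neq0$ on its image. Every point of $Z$ with $z_2\in\Omega$ and $x_1$ large is the image of a point with $|W|\ge x_1^2-1$.

Choose $Y$ so that $\operatorname{Re}W\ge A$ for $|y_2|\ge Y$ and the lines $y_2=\pm Y$ miss the discs. The parts of $\Sigma$ over $y_2\ge Y$ and over $y_2\le-Y$ lie in $\Sigma_A$. Each is connected, because a loop around one disc changes $W$ by $2\pi\mathrm i$. Any point over the compact remainder of $\Omega$ can be joined to both parts while $W$ changes by a bounded amount. Hence all points with sufficiently large $|W|$ lie in one component of $\Sigma_A$. It follows that all points of $Z$ with $z_2\in\Omega$ and $x_1$ large lie in one component of $Z^*$.

**Step 2: Sectors.** In the sector of $\chi_j$, the vector $x-\chi_j$ lies in the normal cone of that vertex, at distance at least $w-C$ from its boundary. Thus $\|x-\chi_i\|^2-\|x-\chi_j\|^2\ge c(w-C)$ for $i\ne j$. For large $w$, this gives
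$$\frac{\nabla f}{f}=-2(z-\chi_j)+O(1).$$
In particular, $\nabla f\ne0$ for large $\|x\|$.

Let $\mathbf J$ be the rotation by $\pi/2$. The flow $\dot z=\pm\mathbf J\nabla f/(2f)$ preserves $f$ and satisfies $\dot x=\mp\mathbf J(x-\chi_j)+O(1)$. It carries any distant point of $Z$ over the closed sector to either adjacent half-strip in bounded time, changing $\|x\|$ by $O(1)$.

Combining both steps, a single component $V$ of $Z^*$ contains every point of $Z$ with large $\|x\|$, except possibly those over a half-strip with $z_2$ in a removed disc.

**Step 3: Discs.** Suppose that $Z$ has an irreducible component $V'$ other than the one containing $V$. Points of $V$ are smooth, so $V'\cap V=\emptyset$. Hence there is $s'$ such that, for every removed disc $\Delta$, the curve $V'$ misses $\{x_1>s'\}\times\partial\Delta$.

The projection of $V'\cap(\{x_1>s'\}\times\Delta)$ to the half-plane $x_1>s'$ is therefore proper, and it is onto unless this set is empty. It cannot be onto, because (4) shows that $f\to0$ uniformly on $\Delta$ as $z_1\to+\infty$ along the real axis. Thus $x$ is bounded on $V'$, contradicting Lemma 1.

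So $Z$ is irreducible and $\nabla f$ does not vanish identically on it. This proves the first claim. An entire function with uncountably many zeros on the connected Riemann surface $Z^*$ vanishes there. Its quotient by $f-\tau$ is holomorphic outside a discrete set, and hence entire. ∎

## Appendix B: Proof of Theorem 1

Rescale so that $\sigma_0=1$. Then $r-1<\kappa\le r$ and $r\ge2$. Put $t:=e^{-q}$, so that $|t|=e^{\|y\|^2-\|x\|^2}$ and $\pi_p=tE_p$ for an exponential sum $E_p$. Discard the null set of filter banks for which some $\boldsymbol\phi_p^T\mathbf c_j$ vanishes, or some threshold is the minimum or maximum of a $\pi_p$ on $\mathcal R$.

### Necessity

Suppose that (3) fails. Fix $0<\delta<\kappa-r+1$, and seek
$$\mathbf g=e^{-\delta q}\sum_{i=0}^{r-1}t^i\mathbf g_i,$$
where the entries of each $\mathbf g_i$ are exponential sums. By (F3), $\mathbf g\in\mathcal H$. If $k_p\ge r$, require $\boldsymbol\phi_p^T\mathbf g_i=0$ for all $i$. Otherwise, for each threshold $\tau$ crossed by filter $p$, require
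$$\sum_{i=0}^{r-1}\tau^iE_p^{r-1-i}\boldsymbol\phi_p^T\mathbf g_i=0.\tag{6}$$

These are fewer than $rM$ homogeneous linear equations in $rM$ unknowns over an integral domain, so they have a nonzero solution. Then $\mathbf g\ne\mathbf 0$, since its first nonzero term dominates along a generic real ray. Equation (6) gives
$$E_p^{r-1}\boldsymbol\phi_p^T\mathbf g=e^{-\delta q}\sum_i(\pi_p^i-\tau^i)E_p^{r-1-i}\boldsymbol\phi_p^T\mathbf g_i,$$
which is divisible by $\pi_p-\tau$. As $E_p\neq0$ on the contour, $|\boldsymbol\phi_p^T\mathbf g|\le C|\pi_p-\tau|$ on $\mathcal R$. For a threshold that is not crossed, $|\pi_p-\tau|$ is bounded below. Hence (O1) applies.

### Sufficiency

Suppose that (3) holds. Select $k_p'\le\min(k_p,r)$ contours of each filter, with $\sum_pk_p'=rM$. Index them by $\nu$, and write $\boldsymbol\phi_\nu$, $E_\nu$, $\tau_\nu$ for the associated data. Set $u_\nu:=E_\nu/\tau_\nu$. Let $\mathbf V$ be the $rM\times rM$ matrix with rows
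$$[\boldsymbol\phi_\nu^T,\ u_\nu\boldsymbol\phi_\nu^T,\ \dots,\ u_\nu^{r-1}\boldsymbol\phi_\nu^T].$$
Its determinant $D$ is an exponential sum.

**Step 1: $D\not\equiv0$ for almost every filter bank.** Fix a real point at which $\mathbf l\ne\mathbf 0$. The value of $D$ there is a polynomial in the filters. There are finitely many possible selections of thresholds, so it suffices to show that each gives a nonzero polynomial.

Call a family of sets $S_p\subset\{0,\dots,r-1\}$ *admissible* if $|S_p|=k_p'$ and each $i$ belongs to exactly $M$ of them. One exists: list the rows filter by filter, and label them cyclically modulo $r$. Laplace expansion gives
$$D=\sum_{\text{admissible }(S_p)}\pm\prod_p\det\big[(E_p/\tau)^i\big]_{\tau,\ i\in S_p}\ \prod_{i=0}^{r-1}\det[\boldsymbol\phi_p]_{p:\,i\in S_p},$$
where $\tau$ runs over the selected thresholds of filter $p$. Choose filters such that any $M$ are independent and all $E_p$ are nonzero at the fixed point. Generalized Vandermonde determinants with distinct positive nodes do not vanish, so every term is nonzero.

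Now multiply $\boldsymbol\phi_p$ by $s^{\varrho_p}$, where the $\varrho_p$ are linearly independent over $\mathbb Q$. The term of $(S_p)$ is multiplied by $s$ to the power $\sum_p\varrho_p\sum_{i\in S_p}(i+1)$. This exponent has a unique maximizer. Otherwise, view two maximizers as bipartite graphs with equal degrees. Their symmetric difference contains a simple alternating cycle. Switching along it preserves admissibility and changes their exponents by opposite nonzero amounts, a contradiction. Thus one term dominates as $s\to\infty$.

**Step 2: An auxiliary entire function.** Assume $D\not\equiv0$, and let $\mathbf l+\mathbf g\in\mathcal H$ have the same quantized outputs as $\mathbf l$. By (O2) and Proposition 2, the functions
$$h_\nu:=\frac{\boldsymbol\phi_\nu^T\mathbf g}{1-tu_\nu}$$
are entire. Let $\mathbf a_\nu$ consist of the last $M$ entries of column $\nu$ of the adjugate of $\mathbf V$. Then $\sum_\nu u_\nu^i\mathbf a_\nu\boldsymbol\phi_\nu^T$ equals $\mathbf 0$ for $0\le i<r-1$, and $D\mathbf I_M$ for $i=r-1$.

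Define $\mathbf H:=\sum_\nu u_\nu^{r-1}h_\nu\mathbf a_\nu$. Applying the identity $h_\nu=\boldsymbol\phi_\nu^T\mathbf g+tu_\nu h_\nu$ once, or $r-1$ times, yields
$$\mathbf H=D\mathbf g+t\sum_\nu u_\nu^rh_\nu\mathbf a_\nu,\tag{7}$$
$$\mathbf H=t^{1-r}\sum_\nu h_\nu\mathbf a_\nu.\tag{8}$$
The remaining steps show that $\mathbf H/D$ is a bounded entire function.

**Step 3: Growth of $\mathbf H$.** Fix $z$ and put $T:=\max(1,|t(z)|)$. Let $\Lambda$ denote any quantity of the form $e^{C(1+\|z\|)}$. On the ball of radius 3 about $z$, the function $F:=1-tu_\nu$ is bounded by $\Lambda T$, and $\|\mathbf g\|$ is bounded by $\Lambda e^{r\|y\|^2}$.

There is a point $z'$ within distance 1 of $z$ with $|F(z')|\ge T/\Lambda$. If $|t(z)|\le1$ and $|tu_\nu|(z)\le1/2$, take $z'=z$. Otherwise, $|t(z)|\ge T/\Lambda$. Write $\partial_1F=-tv$, where $v:=\partial_1u_\nu-2z_1u_\nu\not\equiv0$. The translates of $v$ span a finite-dimensional space, on which translation by $-z$ has norm at most $\Lambda$. Hence $|v|\ge1/\Lambda$ somewhere within distance $1/2$ of $z$, and Cauchy's estimate supplies $z'$.

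The function $\log(\Lambda T/|F|)$ is nonnegative and superharmonic on the ball of radius 3. Its mean over the ball of radius 2 about $z'$ is $O(\log\Lambda)$, and hence so is its mean over the unit ball about $z$. The submean inequality for $\log|h_\nu|$ now gives
$$|h_\nu(z)|\le\Lambda e^{r\|y\|^2}/T.\tag{9}$$
Using the definition of $\mathbf H$ when $|t|\le1$, and (8) when $|t|>1$, one obtains
$$\|\mathbf H(z)\|\le\Lambda\exp\big(r\min(\|x\|^2,\|y\|^2)\big).$$

Restrict an entry of $\mathbf H$ to a line $z^0+\zeta d$, where $d$ is a real unit vector and $\zeta=\xi+\mathrm i\eta$. The restriction $\varphi$ satisfies
$$\log|\varphi|\le C(1+|\xi|+|\eta|)+r\min(\xi^2,\eta^2).$$
In the first quadrant, for $\delta>0$, the function $\varphi(\zeta)\exp(-C(1-\mathrm i)\zeta+\mathrm i\delta\zeta^2)$ is bounded by $e^C$ wherever $r\min(\xi,\eta)\le2\delta\max(\xi,\eta)$. The remainder is a sector of opening less than $\pi/2$, so the Phragmén–Lindelöf principle gives the same bound there. Let $\delta\to0$, and treat the other quadrants alike. Thus $\mathbf H$ has exponential type on these lines, uniformly for bounded $z^0$.

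**Step 4: $\mathbf G:=\mathbf H/D$ is entire.** This is clear if $D$ has one term. Otherwise, as in Appendix A, one term dominates over each distant sector. The distant zeros of $D$ therefore lie over finitely many half-strips $\{x_1>0,\ |x_2|\le w\}$, one per edge of the convex hull of its frequencies. In rotated coordinates for one of them,
$$D=e^{bz_1}\big(D_0(z_2)+O(e^{-cx_1})\big),\qquad|x_2|\le w+1,$$
where $D_0$ is a nonzero exponential sum in one variable.

The translates $D_0(\omega+\cdot)$ with $|\operatorname{Re}\omega|\le w$ lie in a compact family of nonzero functions. Hence there are $c,s>0$, independent of $\omega$, such that each such $\omega$ is the center of a circle $\mathcal C$ of radius at most 1 with $|D|\ge ce^{bx_1}$ on $\{x_1\ge s\}\times\mathcal C$.

For an integer $n\ge0$, let $\mu(\zeta)$ be an entry of
$$\oint_{\mathcal C}\mathbf G(s+\zeta,z_2)\,z_2^n\,dz_2.$$
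By Step 3, $\mu$ has exponential type for $\operatorname{Re}\zeta\ge0$. The corresponding integral of $\mathbf g$ vanishes, so (7) and (9) give $|\mu(\xi)|\le Ce^{-\xi^2+C\xi}$ for $\xi\ge0$.

Fix a large $A$. For any $a>0$, the function $\mu(\zeta)\exp(A\zeta\log\zeta+a\zeta)$ is bounded on the positive real axis. On the imaginary axis, it has a bound independent of $a$. Phragmén–Lindelöf, applied first in the two quadrants and then in the half-plane, extends the latter bound to the half-plane. Letting $a\to\infty$ gives $\mu\equiv0$.

Since all these moments vanish, $\mathbf G(z_1,\cdot)$ has no pole inside $\mathcal C$ when $x_1>s$. It equals its Cauchy integral there, so it is holomorphic in both variables. Thus $x$ is bounded on the polar curve of $\mathbf G$, which is empty by Lemma 1.

**Step 5: Conclusion.** Restrict to a line $z=\zeta d$, excluding the finitely many real unit vectors $d$ on which two frequencies of $D$, or of some $u_\nu$, have equal projections. On this line, $\mathbf G$ is an entire quotient of functions of exponential type. By Lindelöf's theorem, it has exponential type.

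For real $\zeta\to\pm\infty$, (7) and (9) give $\mathbf G-\mathbf g\to\mathbf 0$, so $\mathbf G\to\mathbf 0$ by (F2). On a vertical line $\xi=\xi_0$ with $\xi_0$ large, $D$ and all $u_\nu$ are bounded away from zero, and the $\mathbf a_\nu$ are bounded. There $h_\nu=O(e^{(r-1)\eta^2})$, so $\mathbf G$ is bounded by (8). Phragmén–Lindelöf in the four resulting quadrants and Liouville's theorem give $\mathbf G=\mathbf 0$ on the line. Then (7) reads
$$\Big(D\mathbf I_M+t\sum_\nu\frac{u_\nu^r\mathbf a_\nu\boldsymbol\phi_\nu^T}{1-tu_\nu}\Big)\mathbf g=\mathbf 0.$$
The matrix is invertible for large real $\zeta$, so $\mathbf g$ vanishes on the line. The allowed directions are dense, and therefore $\mathbf g=\mathbf 0$. ∎

## Appendix C: Proof of Theorem 2

Fix $\tau>0$. The main claim is that, for all $f$ in a dense $G_\delta$ subset of $\mathcal H_1$, no nonzero $g\in\mathcal H_1$ vanishes at uncountably many points of $Z=\{f=\tau\}$.

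**Step 1: Divisibility.** Let $\mathcal U_n$ be the set of $f$ for which $Z\cap\{\|z\|\le n\}$ is empty or lies in one component of $Z^*$. This set is open. Indeed, the compact intersection is covered by a finite connected union of charts in which $Z$ is a graph. The graphs persist under small perturbations, by (F2) and the implicit function theorem.

The set $\mathcal U_n$ is also dense. Expansions (2) with $\sigma_0=\sigma$ are dense, and each has countably many critical values. After a slight rescaling, $Z=Z^*$, and Proposition 2 applies. For $f\in\bigcap_n\mathcal U_n$, the curve $Z=Z^*$ is connected. Thus $h:=g/(f-\tau)$ is entire for every $g$ with uncountably many zeros on $Z$.

**Step 2: Growth.** Fix a real unit vector $d$. Let $m_n(f)$ be the mean of
$$\log\big(|f(\zeta d)-\tau|\,e^{-\kappa\eta^2}\big)$$
over the circle $\kappa|\zeta|^2=n$, where $\eta=\operatorname{Im}\zeta$. It is continuous in $f$, because $f-\tau$ never vanishes identically on the line.

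By (F1) and rotation invariance, $\psi_n(z):=(\kappa^n/n!)^{1/2}(d^Tz)^ne^{-\kappa q(z)/2}$ has unit norm. On the circle,
$$|\psi_n(\zeta d)|\,e^{-\kappa\eta^2}=(n^ne^{-n}/n!)^{1/2}\ge cn^{-1/4}.$$
For complex $a,b$, the mean of $\log|a+sb|$ over $s\in[-1/n,1/n]$ is at least $\log(|b|/n)-1$. Hence, for large $n$, some such $s$ satisfies $m_n(f+s\psi_n)>-2\log n$. For each $n_0$, the set of $f$ with $m_n(f)>-2\log n$ for some $n\ge n_0$ is therefore open and dense.

Intersect these sets over all $n_0$ and a countable dense set of directions, and intersect the result with all $\mathcal U_n$. For $f$ in the intersection, (F2) gives
$$\log^+|h(\zeta d)|\le C-\log\big(|f(\zeta d)-\tau|\,e^{-\kappa\eta^2}\big).$$
The circular means of $\log^+|h(\zeta d)|$ are thus $O(\log|\zeta|)$ along an unbounded sequence of radii, so $h(\zeta d)$ is a polynomial. It tends to zero on the real axis, and hence vanishes. Density of the directions proves the claim.

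**Step 3: Vector-valued maps.** Pull these sets back under the open surjections $\mathbf l\mapsto\boldsymbol\phi_p^T\mathbf l$, for all $p$ and all thresholds. Also impose the open dense condition that no threshold is the minimum or maximum of a $\pi_p$ on $\mathcal R$. If the filters with $k_p\ge1$ span $\mathbb R^M$, then (O2) and the claim give identifiability. Otherwise, (O1) applies to a kernel function times a nonzero vector orthogonal to these filters. ∎

## Appendix D: Proof of Theorem 3

### Part (a)

Cover the sets $\{\pi_p=\tau\}$ near $\mathcal R$ by $K\ge1$ analytic arcs. Parametrize each on $[-1,1]$ by a map that extends holomorphically to the closed disc of radius 2. Set $n:=\lceil2\log_2N\rceil$ and $m:=\lceil\sqrt{Kn}\rceil$.

The basis functions in (F1) with $\alpha_1,\alpha_2\le m$ span a space of dimension greater than $Kn$. This space contains a unit-norm $h$ whose composition with each parametrization vanishes to order $n$ at zero. By (F2) and the Schwarz lemma, $|h|\le C2^{-n}\le CN^{-2}$ on the arcs. Since $h$ is uniformly Lipschitz and the level sets are regular,
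$$|h|\le CN^{-2}+C|\pi_p-\tau|\quad\text{on }\mathcal R$$
for all $p$ and $\tau$.

Let $\mathbf g_N$ be $h$ times a fixed, sufficiently small nonzero vector. It can change a report only where some $|\pi_p-\tau|\le CN^{-2}$. This set has area $O(N^{-2})$, so it contains a sensor with probability $O(1/N)$.

Finally, the polynomial $he^{\kappa q/2}$ has a coefficient of size at least $e^{-Cm\log m}$. By the Bernstein–Walsh and Cauchy inequalities, its coefficients are at most $C^m$ times its maximum on a fixed square in $\mathcal R$. Hence $\max_{\mathcal R}|h|\ge e^{-Cm\log m}$, as required.

### Part (b)

Rescale so that $\sigma_0=1$. It suffices to bound $g:=\boldsymbol\phi_p^T(\hat{\mathbf l}-\mathbf l)$ for each filter with $k_p>\kappa$. The norm of $g$ is bounded independently of $N$. Below, $\tau$ ranges over the thresholds crossed by this filter.

**Step 1: Smallness on the contours.** Each individual loss of $\hat{\mathbf l}$ is at most $NP\lambda_N\|\mathbf l\|_{\mathcal H}^2=O(1/N)$. By Borel–Cantelli, almost surely for large $N$, every disc of radius $N^{-1/3}$ in $\mathcal R$ contains a sensor. Each point of a fixed interior arc of a contour thus has sensors on both sides within distance $O(N^{-1/3})$. Since $\hat{\mathbf l}$ is uniformly Lipschitz, $|g|\le CN^{-1/3}$ on the arc. Proposition 2 and the two-constants theorem give $|g|\le CN^{-c}$ on any fixed compact subset of the corresponding $Z^*$.

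**Step 2: Propagation.** Choose $0<\alpha<\pi/2$ with $1/\gamma>2+\pi/\alpha$, and put $L:=(\log N)^\gamma$. Use the coordinates of (4) for $f=\pi_p$, fix a removed disc $\Delta$, and write $W=z_1^2$. Consider the sector
$$\mathcal S:=\{W:\pi/2<\arg(W-W_*)<\pi/2+\alpha\},$$
where first $-\operatorname{Re}W_*$ and then $\operatorname{Im}W_*$ are taken large.

For $W\in\mathcal S$, Rouché's theorem and (4) show that $\pi_p(\sqrt W,z_2)=\tau$ has exactly one root $\omega_\tau(W)\in\Delta$, and that this root is simple. The function $g(\sqrt W,\omega_\tau(W))$ is holomorphic on $\mathcal S$. It is bounded by $Ce^{\kappa|W|}$, and by $CN^{-c}$ on a fixed disc in $\mathcal S$.

Fix a closed disc $\Delta'\subset\Delta$ that avoids the zero of $B$ but is so close to it that $\log|B(\omega)e^{-\omega^2}/\tau|\le\operatorname{Re}W_*-2$ on $\Delta'$. For $\omega\in\Delta'$, the contraction argument of (5) gives *nodes*
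$$W_{\tau,n}=\log\big(B(\omega)e^{-\omega^2}/\tau\big)+2\pi\mathrm in+o(1),\qquad n\ge n_0,$$
at which $\pi_p(\sqrt W,\omega)=\tau$. For large $n_0$, the nodes are uniformly separated and lie in $\mathcal S$ at distance at least 1 from its boundary. In particular, $\omega_\tau(W_{\tau,n})=\omega$.

Map $\mathcal S\cap\{|W-W_*|<4L\}$ onto a half-disc by a power. This shows that the fixed disc has harmonic measure at least $cL^{-1-\pi/\alpha}$ at each node with $|W|\le L$. At these nodes, for large $N$,
$$\log|g(\sqrt W,\omega)|\le CL-cL^{-1-\pi/\alpha}\log N\le-L^{1+c}.\tag{10}$$

**Step 3: Interpolation.** This step is a quantitative form of Carlson's theorem [13]. By (F2), the function $\varphi(W):=e^{\kappa W/2}g(\sqrt W,\omega)$ is bounded by $Ce^{\kappa|W|/2}$ in the upper half-plane. Let $\varphi_0$ be its Lagrange interpolation polynomial at the $O(L)$ nodes with $|W|\le L$. Separation and (10) give
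$$|\varphi_0|\le e^{CL\log L-L^{1+c}}\le e^{-L}\qquad\text{for }|W|\le L.$$

Fix a small $\theta>0$, and take $W_0$ with $|W_0|=\theta L$ and $\pi/4\le\arg W_0\le3\pi/4$. In the upper half-disc of radius $L$, the harmonic extension of the boundary values $|W|$ is at most
$$\tfrac2\pi\operatorname{Im}W_0\,\log(1/\theta)+C\theta L$$
at $W_0$. This follows from the half-plane Poisson kernel on the diameter, since the semicircle has harmonic measure $O(\theta)$. At a node $W=W_{\tau,n}$ with $2\theta L\le|W|<L$, the Green function with pole $W_0$ equals
$$\log\Big|\frac{W-\overline{W_0}}{W-W_0}\Big|+O(\theta)=\frac{\operatorname{Im}W_0}{\pi n}+O\Big(\frac{\theta^2L^2}{n^2}+\theta\Big).$$
Summing over the $k_p$ sequences of nodes in the Poisson–Jensen inequality gives
$$\log|\varphi(W_0)-\varphi_0(W_0)|\le C\theta L-\frac{k_p-\kappa}{\pi}\operatorname{Im}W_0\,\log(1/\theta)$$
for large $L$, with $C$ independent of $\theta$.

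Given any $A$, a sufficiently small $\theta$ therefore yields $|g(z_1,\omega)|\le e^{-A\theta L}$ on one eighth of the circle $|z_1|^2=\theta L$. On the whole circle, $|g|\le Ce^{\kappa\theta L}$. For large $A$, subharmonicity gives $|g(z_1,\omega)|\le e^{-\theta L}$ on the disc of half the radius.

All bounds are uniform in $\omega\in\Delta'$. The three-circles theorem in $z_2$ then gives $|g|\le Ce^{-cL}$ on $\mathcal R$. Running the argument with a slightly larger $\gamma$ absorbs the constants. ∎

## References

[1] D. Romero, S.-J. Kim, G. B. Giannakis, and R. López-Valcarce, "Learning power spectrum maps from quantized power measurements," *IEEE Trans. Signal Process.*, 2017; arXiv:1606.02679.

[2] O. Mehanna and N. D. Sidiropoulos, "Frugal sensing: Wideband power spectrum sensing from few bits," *IEEE Trans. Signal Process.*, 2013.

[3] S. Timilsina, S. Shrestha, and X. Fu, "Quantized radio map estimation using tensor and deep generative models," arXiv:2303.01770.

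[4] E. Masry and P. Ishwar, "Field estimation from randomly located binary noisy sensors," *IEEE Trans. Inf. Theory*, 2009.

[5] D. Romero, T. N. Ha, R. Shrestha, and M. Franceschetti, "Theoretical analysis of the radio map estimation problem," arXiv:2310.15106.

[6] S. R. Curtis, S. Shitz, and A. V. Oppenheim, "Reconstruction of nonperiodic two-dimensional signals from zero crossings," *IEEE Trans. Acoust., Speech, Signal Process.*, 1987.

[7] J. L. C. Sanz and T. S. Huang, "Image representation by sign information," *IEEE Trans. Pattern Anal. Mach. Intell.*, 1989.

[8] A. Zakhor and A. V. Oppenheim, "Reconstruction of two-dimensional signals from level crossings," *Proc. IEEE*, 1990.

[9] B. Allen and M. Kon, "The Marr conjecture and uniqueness of wavelet transforms," arXiv:1401.0542.

[10] L. A. Rubel, W. A. Squires, and B. A. Taylor, "Irreducibility of certain entire functions with applications to harmonic analysis," *Ann. of Math.*, 1978.

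[11] M. Wellershoff, "On a dense set of functions determined by sampled Gabor magnitude," arXiv:2507.14556.

[12] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.

[13] B. Ya. Levin, *Lectures on Entire Functions*. Amer. Math. Soc., 1996.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[15] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, 2006.

[16] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.
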